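\documentclass{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\let\eps=\varepsilon
\let\ls=\leqslant
\let\gs=\geqslant
\newcommand{\D}{\Delta}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\begin{frontmatter}
\title{A short proof of the rate of convergence of Hurst index estimators
for a stochastic differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Kubilius and Mishura on the almost
sure rate of convergence of two quadratic variation estimators of the Hurst
index $H\in(1/2,1)$. The squared diffusion coefficient is expanded along the
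path in a cosine series, after which a union bound suffices. The stated rate
is obtained, and improved, for the second-order estimator with any $H$ and
for the first-order estimator with $H\ls 7/8$. In the remaining case the
stated rate is false, and we prove the sharp rate $n^{2H-2}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $B$ be a fractional Brownian motion (fBm) with Hurst index $1/2<H<1$, and
let the process $X$ satisfy
\begin{equation}\label{SDE}
X_t=\xi+\int_0^t f(X_s)\,ds+\int_0^t g(X_s)\,dB_s,\qquad t\in[0,T],
\end{equation}
where $\xi$ is a random variable and the last integral is a pathwise
Riemann--Stieltjes integral. Throughout, $f$ is Lipschitz, and $g$ has a
bounded derivative that is H\"older continuous of some order
$\alpha\in(\frac1H-1,1]$. Under these assumptions \eqref{SDE} has exactly one
solution whose paths are a.s.\ continuous and of bounded $p$-variation for
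every $p>1/H$ (see \cite{ly}, \cite{kk}, and also \cite{nr}). This solution
is our $X$.

Kubilius and Mishura \cite{km} studied two estimators $\widehat H^{(i)}_n$,
$i=1,2$, which compare the quadratic variations of order $i$ of $X$ on the
uniform grids with $n$ and $2n$ steps. Their main result
\cite[Theorem 10]{km} asserts that if $\int_0^Tg^2(X_t)\,dt$ is a.s.\ bounded
below by a positive constant, then both estimators are strongly consistent and
\begin{equation}\label{KM}
\big|\widehat H^{(i)}_n-H\big|=\cO\big(n^{-1/4}(\ln n)^{1/4+\beta}\big)
\quad\text{a.s., for every }\beta>0.
\end{equation}

Our purpose is to prove this in a simpler way, and to make one necessary
correction. Assuming only that $\int_0^Tg^2(X_t)\,dt>0$ a.s., we show that the
error is a.s.\ $\cO(\eps^{(i)}_n)$, where
\begin{equation}\label{rate}
\eps^{(i)}_n=
\begin{cases}
n^{-1/2}(\ln n)^{3/2}&\text{if $i=2$ or $H\ls 3/4$},\\
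n^{2H-2}&\text{if $i=1$ and $H>3/4$}.
\end{cases}
\end{equation}
This gives strong consistency in all cases, and it gives \eqref{KM} unless
$i=1$ and $H>7/8$. \emph{For $i=1$ and $H>7/8$ assertion \eqref{KM} is false},
already for $X=B$. Thus \eqref{KM} is proved here for every pair $(i,H)$ for
which it is true.

The difficulty lies in a sum of centered squared increments of $B$ with the
weights $g^2(X_t)$, which themselves depend on $B$. The usual method is to
estimate the whole process of unweighted partial sums and then to integrate
the weight against it by Young's inequality. This is done in \cite{km} and by
Leahy and Nilssen \cite{ln}; see also \cite{cnp} for general weighted sums and
\cite{ksr} for later work on the second-order estimator. The closest result is
due to Blessing, Crisan and Lang \cite[Propositions 25 and 29]{bcl}, which we
quote from the summary in their introduction. They prove a weighted estimate
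that holds simultaneously for all H\"older weights. Under the same positivity
condition as ours, they deduce the rates $n^{-\min(1/2,\,2-2H)+\eps}$ for
$i=1$ and $n^{-1/2+\eps}$ for $i=2$ along $n=2^k$. So neither the exponents in
\eqref{rate} nor the idea of treating all weights at once is new. For
\eqref{KM}, however, one needs all $n$, and at $H=7/8$ no factor $n^\eps$ may
be lost.

We do not estimate partial sums at all. By a classical theorem of Bernstein,
the weight has an absolutely convergent cosine series. It can therefore be
replaced by the \emph{nonrandom} weights $\cos\pi jt$, and on a grid only
finitely many of these matter. What remains is a variance computation and a
union bound. No maximal inequality, eigenvalue estimate, hypercontractivity or
second-order expansion of the solution is needed. Apart from the path
regularity of $B$ and $X$, the only result beyond elementary analysis and
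probability that we use without proof is the Love--Young inequality.

Section 2 collects two deterministic inequalities and proves the required
estimate for fBm. Section 3 transfers it to the quadratic variations of $X$.
The main theorem is stated and proved in Section 4, and Section 5 gives the
counterexample.

\section{Preliminaries}

We take $T=1$. This loses no generality, because $X_{Tt}$ solves \eqref{SDE}
on $[0,1]$ with the coefficients $Tf$, $T^Hg$ and the fBm $T^{-H}B_{Tt}$, and
the observations are unchanged. For $n\gs2$ put $t_k=k/n$,
$I_{k,n}=(t_{k-1},t_k]$ and
\[
\D^{(1)}_{k,n}X=X_{t_k}-X_{t_{k-1}},\qquad
\D^{(2)}_{k,n}X=X_{t_{k+1}}-2X_{t_k}+X_{t_{k-1}}.
\]
Let $c^{(1)}=1$ and $c^{(2)}=4-2^{2H}$. The class of $\gamma$-H\"older
functions on $[0,1]$ is denoted by $\cC^\gamma$; recall that $B\in\cC^\gamma$
a.s.\ for every $\gamma<H$. In pathwise statements, constants may depend on
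the path.

\subsection{The inequalities of Love--Young and Bernstein}

Let $\|h\|_{p;[s,t]}$ be the supremum of
$\big(\sum_k|h(s_k)-h(s_{k-1})|^p\big)^{1/p}$ over all partitions of $[s,t]$.
If $w$ and $h$ are continuous and have bounded $p$-variation for some
$1\ls p<2$, then the Love--Young inequality \cite{y} reads
\begin{equation}\label{LY}
\bigg|\int_s^t w\,dh-w(r)\big(h(t)-h(s)\big)\bigg|
\ls C_p\,\|w\|_{p;[s,t]}\|h\|_{p;[s,t]},\qquad r\in[s,t].
\end{equation}
For $h\in\cC^\gamma$ we have $\|h\|_{1/\gamma;[s,t]}\ls C(t-s)^\gamma$. Hence
the left-hand side of \eqref{LY} is $\cO((t-s)^{2\gamma})$ when
$w,h\in\cC^\gamma$ and $\gamma>1/2$.

For an integrable function $Y$ on $[0,1]$ set
\[
\|Y\|_*=\sup_{j=0,1,2,\ldots}\bigg|\int_0^1Y(t)\cos(\pi jt)\,dt\bigg|.
\]
The next lemma is a form of Bernstein's theorem \cite{b}. We recall its
standard proof.

\begin{lem}\label{bern}
If $w\in\cC^\gamma$ with $\gamma>1/2$, then there is $C_w<\infty$ such that
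$\big|\int_0^1wY\,dt\big|\ls C_w\|Y\|_*$ for every integrable $Y$.
\end{lem}

\begin{proof}
The even $2$-periodic extension of $w$ is $\gamma$-H\"older. Let
$\sum_{j\gs0}a_j\cos\pi jt$ be its Fourier series. Parseval's identity for
$w(\cdot+h)-w(\cdot-h)$ gives $\sum_ja_j^2\sin^2(\pi jh)\ls Ch^{2\gamma}$.
If $h=2^{-\nu-2}$ and $2^\nu\ls j<2^{\nu+1}$, then $\sin^2(\pi jh)\gs1/2$. By
the Cauchy--Schwarz inequality, the sum of $|a_j|$ over these $j$ is at most
$C2^{\nu(1/2-\gamma)}$. Thus $C_w=\sum_j|a_j|$ is finite, the series converges
uniformly to $w$, and we may integrate it against $Y$ term by term.
\end{proof}

\subsection{Asymptotic behavior of the squared increments of fractional
Brownian motion}

By a \emph{centered quadratic form} we mean a finite linear combination of
variables $\eta^2-\E\eta^2$, where each $\eta$ is a finite linear combination
of values of $B$. Covariances of such forms are computed from the Gaussian
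identity
\begin{equation}\label{wick}
\mathrm{Cov}(\eta_1^2,\eta_2^2)=2(\E\eta_1\eta_2)^2.
\end{equation}
A centered quadratic form $Q$ with $\E Q^2\ls\sigma^2$, $\sigma>0$, satisfies
the familiar bound
\begin{equation}\label{tail}
\pr(|Q|>4\sigma x)\ls 3e^{-x},\qquad x>0.
\end{equation}
Indeed, by scaling let $\sigma=1/4$. After diagonalization, $Q$ has the law of
$\sum_l\lambda_l(\zeta_l^2-1)$ with independent standard normal $\zeta_l$, and
$2\sum_l\lambda_l^2=\E Q^2\ls1/16$. For $|\lambda|\ls1/4$ we have
$\E e^{\lambda(\zeta_l^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\ls e^{2\lambda^2}$.
So $\E e^{\pm Q}\ls e^{1/16}<3/2$, and Markov's inequality gives \eqref{tail}.

The following lemma is the key step. It reduces a supremum to a finite union
bound, in the spirit of Salem and Zygmund \cite{sz}.

\begin{lem}\label{key}
For each $n\gs2$, let $Y_n$ be a process on $(0,1]$ whose values are centered
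quadratic forms. Assume that $Y_n$ is constant on each interval $I_{k,N}$ for
some nonrandom $N=N_n\ls2n^2$, and that
\[
\int_0^1\!\!\int_0^1\big|\E Y_n(s)Y_n(t)\big|\,ds\,dt\ls\sigma_n^2,
\qquad\sigma_n>0 .
\]
Then $\|Y_n\|_*=\cO(\sigma_n\ln n)$ a.s.
\end{lem}

\begin{proof}
Each $y_j=\int_0^1Y_n(t)\cos(\pi jt)\,dt$ is a centered quadratic form with
$\E y_j^2\ls\sigma_n^2$. The sequence
\[
\pi j\,y_j=\sum_{k=1}^NY_n\Big(\frac kN\Big)
\Big(\sin\frac{\pi jk}{N}-\sin\frac{\pi j(k-1)}{N}\Big)
\]
has period $2N$ in $j$. Hence $|y_{j+2N}|\ls|y_j|$, and
$\|Y_n\|_*=\max_{0\ls j\ls2N}|y_j|$. By \eqref{tail},
\[
\pr\big(\|Y_n\|_*>16\sigma_n\ln n\big)\ls3(4n^2+1)\,n^{-4},
\]
and the Borel--Cantelli lemma applies.
\end{proof}

Arrange the centered squared increments of $B$ into step functions:
\[
W^{(i)}_n(t)=n^{2H}\big(\D^{(i)}_{k,n}B\big)^2-c^{(i)},
\qquad t\in I_{k,n},\quad 1\ls k\ls n+1-i,
\]
with $W^{(2)}_n=0$ on the last interval $I_{n,n}$.

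\begin{thm}\label{fbm}
For $i=1,2$ we have $\|W^{(i)}_n\|_*=\cO(\eps_n^{(i)})$ a.s. If $H>3/4$, then
moreover $Z_n=n^{2-2H}W^{(1)}_n$ is a.s.\ a Cauchy sequence for $\|\cdot\|_*$.
\end{thm}

\begin{proof}
\emph{Case 1: $i=2$ or $H\ls3/4$.} The covariance formula for fBm gives
$n^{2H}\E\D^{(i)}_{k,n}B\,\D^{(i)}_{l,n}B=\rho_i(k-l)$, where $\rho_i$ is the
central difference of order $2i$, with unit step, of
$\frac12(-1)^{i+1}|x|^{2H}$. In particular $\rho_i(0)=c^{(i)}$, so $W_n^{(i)}$
is centered. By the mean value theorem,
$\rho_i^2(k)\ls C(1+|k|)^{4H-4i}\ls C(1+|k|)^{-1}$. Now \eqref{wick} yields
\[
\int_0^1\!\!\int_0^1\big|\E W^{(i)}_n(s)W^{(i)}_n(t)\big|\,ds\,dt
\ls\frac2n\sum_{|k|<n}\rho_i^2(k)\ls\frac{C\ln n}{n},
\]
and the claim follows from Lemma \ref{key}.

\emph{Case 2: $i=1$ and $H>3/4$.} A Cauchy sequence is bounded, so it suffices
to prove the second assertion. The covariance of the increments of $B$ over
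intervals $I$ and $J$ is the integral over $I\times J$ of
$\varphi(s,t)=H(2H-1)|s-t|^{2H-2}$. Hence, by \eqref{wick},
\begin{equation}\label{covZ}
\E Z_n(s)Z_m(t)=2\varphi_{n,m}^2(s,t),
\end{equation}
where $\varphi_{n,m}$ is obtained by averaging $\varphi$ over each rectangle
$I_{k,n}\times I_{l,m}$.

Since $H>3/4$, we have $\varphi\in L^2([0,1]^2)$. Replacing $|s-t|$ by
$|s-t|\vee h$ changes $\varphi$ by at most $Ch^{2H-3/2}$ in $L^2$ and makes it
Lipschitz with constant $Ch^{2H-3}$. Averaging is a contraction in $L^2$.
Therefore, for $m\gs n$ and $h=n^{-2/3}$,
\[
\|\varphi_{n,m}-\varphi\|_{L^2}\ls C\big(h^{2H-3/2}+h^{2H-3}n^{-1}\big)
=2Cn^{-2\kappa},\qquad\kappa=\frac{4H-3}{6}>0 .
\]
By symmetry and the Cauchy--Schwarz inequality, each of $\varphi^2_{n,n}$,
$\varphi^2_{n,m}$, $\varphi^2_{m,n}$, $\varphi^2_{m,m}$ is then within
$Cn^{-2\kappa}$ of $\varphi^2$ in $L^1$. So \eqref{covZ} gives
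\begin{equation}\label{diff}
\int_0^1\!\!\int_0^1\big|\E(Z_n-Z_m)(s)\,(Z_n-Z_m)(t)\big|\,ds\,dt
\ls Cn^{-2\kappa},\qquad m\gs n.
\end{equation}
Let $n'$ be the power of two with $n<n'\ls2n$. Lemma \ref{key} with $N=nn'$
shows that $\|Z_n-Z_{n'}\|_*=\cO(n^{-\kappa}\ln n)$ a.s. These bounds are
summable over $n=2^\nu$, so $(Z_{2^\nu})$ is Cauchy. They also tend to zero
along all $n$, so $(Z_n)$ is Cauchy.
\end{proof}

\section{The rate of convergence of the quadratic variations of the solution}

The normalized quadratic variations of $X$ and their limits are
\[
V^{(i)}_n=n^{2H-1}\sum_{k=1}^{n+1-i}\big(\D^{(i)}_{k,n}X\big)^2,\qquad
G^{(i)}=c^{(i)}\int_0^1g^2(X_t)\,dt .
\]
To compare them, we freeze the coefficients on each step of the grid. This
device is standard; see \cite{cnw} and \cite[Lemmas 6.1 and 6.2]{ks}.

\begin{thm}\label{qv}
For $i=1,2$ we have $V^{(i)}_n-G^{(i)}=\cO(\eps^{(i)}_n)$ a.s. If $H>3/4$, then
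$n^{2-2H}(V^{(1)}_n-G^{(1)})$ converges a.s.\ to a finite random variable
$\Lambda$.
\end{thm}

\begin{proof}
Since $H>1/2$, we can choose $\gamma\in(1/2,H)$ with $3\gamma>2H+1/2$. Fix a
path for which $B\in\cC^\gamma$, $X$ is continuous with bounded
$1/\gamma$-variation, and the conclusions of Theorem \ref{fbm} hold. The
functions $u=f(X)$ and $v=g(X)$ are continuous and have bounded
$1/\gamma$-variation, because $f$ and $g$ are Lipschitz. By \eqref{SDE} and
\eqref{LY},
\[
|X_t-X_s|\ls\|u\|_\infty|t-s|
+C\big(\|v\|_\infty+\|v\|_{1/\gamma;[0,1]}\big)|t-s|^\gamma .
\]
So $X$, $u$, $v$ and their products belong to $\cC^\gamma$.

All the remainders below are uniform in $k$ and in $r\in[t_{k-1},t_k]$. A
second application of \eqref{LY} gives
\begin{equation}\label{inc1}
\D^{(1)}_{k,n}X=v_r\,\D^{(1)}_{k,n}B+n^{-1}u_r+\cO(n^{-2\gamma}).
\end{equation}
Write \eqref{inc1} for the two intervals adjacent to $t_k$, both with $r=t_k$,
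and subtract. The drift cancels. Since $v_{t_k}-v_r$ and $\D^{(2)}_{k,n}B$ are
$\cO(n^{-\gamma})$, we obtain
\begin{equation}\label{inc2}
\D^{(2)}_{k,n}X=v_r\,\D^{(2)}_{k,n}B+\cO(n^{-2\gamma}).
\end{equation}
Put $D^{(1)}_t=2\int_0^tu_sv_s\,dB_s+\int_0^tu_s^2\,ds$ and $D^{(2)}_t=0$.
Just as in \eqref{inc1},
\[
D^{(1)}_{t_k}-D^{(1)}_{t_{k-1}}
=2u_rv_r\,\D^{(1)}_{k,n}B+n^{-1}u_r^2+\cO(n^{-2\gamma}).
\]
The main terms in \eqref{inc1} and \eqref{inc2} are $\cO(n^{-\gamma})$, so
squaring gives, for $i=1,2$,
\[
\big(\D^{(i)}_{k,n}X\big)^2=v_r^2\big(\D^{(i)}_{k,n}B\big)^2
+n^{-1}\big(D^{(i)}_{t_k}-D^{(i)}_{t_{k-1}}\big)+\cO(n^{-3\gamma}).
\]
Multiply by $n^{2H}$, integrate over $r\in I_{k,n}$ and sum over $k$. The
remainders add up to $\cO(n^{2H-3\gamma})$. For $i=2$ the omitted interval
$I_{n,n}$ contributes $\cO(n^{-1})$ to $G^{(2)}$. Thus
\begin{equation}\label{exp}
V^{(i)}_n-G^{(i)}=\int_0^1v_r^2\,W^{(i)}_n(r)\,dr+n^{2H-2}D^{(i)}_1
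+\cO(n^{-1/2}).
\end{equation}

Lemma \ref{bern} is deterministic, so it applies to $w=v^2$ on our fixed path.
Together with Theorem \ref{fbm} it shows that the integral in \eqref{exp} is
$\cO(\eps^{(i)}_n)$. The other two terms are $\cO(\eps^{(i)}_n)$ as well,
since $D^{(2)}=0$ and $n^{2H-2}\ls n^{-1/2}$ for $H\ls3/4$.

If $H>3/4$, the same two results show that $\int_0^1v_r^2Z_n(r)\,dr$ is a
Cauchy sequence. Multiplying \eqref{exp} by $n^{2-2H}=o(n^{1/2})$ proves the
second assertion.
\end{proof}

\section{The rate of convergence of the two estimators}

Fix $\beta>0$ and let $\delta_n=2n^{-1/4}(\ln n)^{1/4+\beta}$. The estimators
of \cite{km} are defined by
\begin{gather*}
R^{(i)}_n=\frac{\sum_{k=1}^{2n+1-i}\big(\D^{(i)}_{k,2n}X\big)^2}
{\sum_{k=1}^{n+1-i}\big(\D^{(i)}_{k,n}X\big)^2},\\
\widehat H^{(i)}_n=\bigg(\frac12-\frac{\ln R^{(i)}_n}{2\ln2}\bigg)
\mathbf 1\Big\{\tfrac12(1-\delta_n)\ls R^{(i)}_n\ls1+\delta_n\Big\}.
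\end{gather*}
We set $\widehat H^{(i)}_n=0$ if one of the two sums vanishes.

\begin{thm}\label{main}
Let $X$ be the solution of \eqref{SDE}, and assume that
$\int_0^Tg^2(X_t)\,dt>0$ a.s. Then, for $i=1,2$ and every $H\in(1/2,1)$, the
estimator $\widehat H^{(i)}_n$ is strongly consistent and
\[
\big|\widehat H^{(i)}_n-H\big|=\cO\big(\eps^{(i)}_n\big)\quad\text{a.s.},
\]
with $\eps^{(i)}_n$ given by \eqref{rate}. In particular, if $i=2$ or
$H\ls7/8$, then the error is a.s.\ $\cO(n^{-1/4})$, and \eqref{KM} holds.
If $H>3/4$, then
\begin{equation}\label{limit}
n^{2-2H}\big(\widehat H^{(1)}_n-H\big)\longrightarrow
\frac{1-2^{2H-2}}{2\ln2}\cdot\frac{\Lambda}{G^{(1)}}\quad\text{a.s.}
\end{equation}
\end{thm}

\begin{proof}
By Theorem \ref{qv}, $V^{(i)}_n\to G^{(i)}>0$ a.s. Hence
\[
R^{(i)}_n=2^{1-2H}\,V^{(i)}_{2n}\big/V^{(i)}_n\longrightarrow
2^{1-2H}\in(1/2,1)\quad\text{a.s.}
\]
So, almost surely, for all large $n$ the indicator equals one and
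\[
\widehat H^{(i)}_n-H=\frac{\ln V^{(i)}_n-\ln V^{(i)}_{2n}}{2\ln2}
=\frac{V^{(i)}_n-V^{(i)}_{2n}}{2G^{(i)}\ln2}\,\big(1+o(1)\big),
\]
by the mean value theorem. Both the rate and \eqref{limit} now follow from
Theorem \ref{qv}. Finally, $2H-2\ls-1/4$ exactly when $H\ls7/8$.
\end{proof}

\section{The first-order estimator for $H>7/8$}

It remains to show that the restriction $H\ls7/8$ cannot be removed.

\begin{prop}\label{counter}
Let $T=1$, $\xi=0$, $f\equiv0$ and $g\equiv1$, so that $X=B$ and all the
hypotheses of \cite[Theorem 10]{km} hold. If $H>3/4$, then the limit in
\eqref{limit} is nonzero with positive probability. Consequently, the rate
$n^{2H-2}$ cannot be improved, and \eqref{KM} fails for $i=1$, every $H>7/8$
and every $\beta>0$.
\end{prop}

\begin{proof}
Here $G^{(1)}=1$ and $n^{2-2H}(V^{(1)}_n-1)=\int_0^1Z_n(t)\,dt$. This sequence
converges a.s.\ to $\Lambda$, and it is Cauchy in $L^2(\pr)$ by \eqref{diff}.
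Therefore \eqref{covZ} gives
\[
\E\Lambda^2=\lim_{n\to\infty}2\|\varphi_{n,n}\|_{L^2}^2
=2\|\varphi\|_{L^2}^2>0 .
\]
On the event $\{\Lambda\ne0\}$ the error is asymptotic to a nonzero multiple
of $n^{2H-2}$. For $H>7/8$ this is not $\cO(n^{-1/4}(\ln n)^a)$ for any $a$.
\end{proof}

In this example $\Lambda$ is the well-known Rosenblatt limit of the quadratic
variation of fBm. See \cite{tv} for the convergence in mean square, \cite{bn}
for its polynomial rate, and \cite{nnt} for weights that are functions of $B$.
Estimate \eqref{diff} is a crude version of the covariance computations in
those papers.

\begin{rem}\rm
The proof of \cite[Theorem 5]{km} bounds the largest eigenvalue of the matrix
$\big(n^{2H-1}\E\D^{(i)}_{k,n}B\,\D^{(i)}_{l,n}B\big)_{k,l}$ by $C/n$. This
step fails for $i=1$: the Rayleigh quotient at the vector $(1,\ldots,1)$
equals $n^{2H-2}\E B_1^2=n^{2H-2}$. The slower convergence can also be seen in
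the simulations of \cite[Table 2]{km}. For $H=0.95$, the error multiplied by
$n^{1/4}(\ln n)^{-0.3}$ rises steadily from about $0.11$ at $n=10^3$ to about
$0.17$ at $n=10^6$.
\end{rem}

\end{document}
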